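# Sharp Constants in PAC Learning, and First-Order Optimality of SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample complexity of PAC learning a class of VC dimension $d$ is $\Theta\big(\frac1\varepsilon(d+\ln\frac1\delta)\big)$. Known learners attaining this order lose a constant factor in both terms. Empirical risk minimization has the correct coefficient of $\ln\frac1\delta$, but multiplies $d$ by $\ln\frac1\varepsilon$.

We show that the optimal coefficient of each term is exactly $1$. Our main theorem gives, for every VC class, a learner whose error on $n\ge d/\varepsilon$ examples exceeds $\varepsilon$ with probability at most
$$\left(\frac{c\,n\varepsilon}{d}\right)^{9d}e^{-n\varepsilon}.$$
This is the guarantee that a stable compression scheme of size $O(d)$ would provide, although such schemes need not exist. When the dual Helly number is finite, the same exponent is attained by a proper learner. In the opposite regime, $\ln\frac1\delta=o(d)$, we show that $(1+o(1))d/\varepsilon$ examples suffice.

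We also prove a matching lower bound for halfspaces. Thus, in both regimes, halfspaces are asymptotically the hardest classes of their VC dimension, and the Support Vector Machine is optimal including its leading constant.

## 1. Introduction

The order of the sample complexity of realizable PAC learning is well understood. Hanneke (2016) removed the logarithmic factor from the bounds of Vapnik and Chervonenkis (1974) and Blumer et al. (1989). Bousquet, Hanneke, Moran and Zhivotovskiy (2020) did so for the Support Vector Machine (SVM), and for proper learning under a finite dual Helly number.

These results leave a finer question. SVM is a *stable compression scheme*, and the error of such a scheme has a very light tail. A general VC class has no comparable structure: stable schemes can require size $\Omega(d^2)$ (Hanneke and Shaeiri, 2026). Does this make general classes statistically harder than halfspaces? And can a better algorithm learn halfspaces from, say, half the data that SVM needs?

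We answer both questions negatively whenever $\varepsilon\to0$ and one of $d$ and $L=\ln\frac1\delta$ dominates the other. Figure 1 lists the bounds.

| Setting | Bound on $\varepsilon\times$ sample complexity | Source |
|---|---|---|
| Every class | $\Theta(d+L)$ | Hanneke (2016); Ehrenfeucht et al. (1989) |
| Every class | $\le L+O(d\,\mathrm{Log}(L/d))$ | Theorem 2 |
| Hardest class, $\varepsilon\to0$ | $\ge L+(d-1)\ln(L/d)$ | Theorem 5 |
| Every class, $L=o(d)$ | $\le(1+o(1))\,d$ | Theorem 4 |
| Proper, dual Helly number $k$ | $\le L+O(kd\,\mathrm{Log}(k+L/d))$ | Theorem 3 |
| Halfspaces in $\mathbb R^p$, any learner | $\ge p-10\sqrt p-4p\varepsilon$ | Theorem 6 |

*Figure 1. Summary of results, for $\delta\le1/2$.*

These results determine leading constants and a second-order term. They do not determine the leading constant when $d$ and $L$ are comparable, and they do not advance the sample compression conjecture. Section 6 returns to both points.

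**Notation.** A concept class $\mathbb C$ is a set of classifiers $\mathcal X\to\{-1,1\}$. We assume $|\mathbb C|\ge3$ and the usual measurability conditions. Examples are drawn i.i.d. from a distribution $P$ and labeled by a target $f^\star\in\mathbb C$. Write
$$\mathrm{ER}(h)=\{x:h(x)\ne f^\star(x)\},\qquad \mathrm{er}(h)=P(\mathrm{ER}(h)).$$
For a set $T$ of labeled examples, $\mathbb C[T]$ is the set of concepts consistent with $T$, and $\mathrm{ERM}(T)$ is a fixed choice of one of them. Let $\mathrm{Log}(x)=\max\{1,\ln x\}$. The letter $c$ denotes numerical constants.

The *sample complexity* $\mathcal M(\varepsilon,\delta)$ is the least $n$ for which some possibly randomized learner, given $n$ examples, satisfies $\Pr(\mathrm{er}(\hat h)>\varepsilon)\le\delta$ for all $P$ and $f^\star$. Requiring $\hat h\in\mathbb C$ defines $\mathcal M_{\rm prop}$. The supremum of $\mathcal M$ over classes of VC dimension at most $d$ is $\mathcal M_d$.

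Sharp constants were previously known in three situations.

- For *expected* error, the one-inclusion algorithm achieves $d/(n+1)$ (Haussler, Littlestone and Warmuth, 1994). This is asymptotically optimal (Li, Long and Srinivasan, 2001). It does not give the same constant with high probability, and the algorithm can have a heavy tail (Aden-Ali et al., 2023a).
- For ERM, the coefficient of $L$ tends to $1$, at an additive cost of order $d\ln\frac1\varepsilon$ (Shawe-Taylor, Anthony and Biggs, 1993). This is sharp only when $L\gg d\ln\frac1\varepsilon$.
- For convex programs, Campi and Garatti (2008) found the exact worst-case tail.

To our knowledge, all earlier bounds for general classes that avoid $\ln\frac1\varepsilon$ have coefficients bounded away from $1$. This includes Hanneke (2016), Larsen (2023) and Aden-Ali et al. (2023b).

**Structure of the paper and main contributions**

- Section 2 introduces the Gamma benchmark and collects the known results that we use.
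- Section 3 gives the upper bounds. Its main result is the exact exponent for every VC class.
- Section 4 gives lower bounds for a worst-case class and for halfspaces.
- Section 5 treats stable compression schemes and deduces the first-order optimality of SVM.

## 2. The Gamma benchmark

Let $\Gamma_d$ be a sum of $d$ independent standard exponential variables.

**Definition 1.** Let $\gamma_d(\delta)$ be the solution $t$ of
$$\Pr(\Gamma_d>t)=e^{-t}\sum_{i=0}^{d-1}\frac{t^i}{i!}=\delta .$$

Keeping the first term of the sum gives $\gamma_d(\delta)\ge L$. Keeping the last then gives
$$\gamma_d(\delta)\ge L+(d-1)\ln(L/d).\tag{1}$$
Theorem 5 shows that $\gamma_d(\delta)/\varepsilon$ is an asymptotic lower bound on $\mathcal M_d$.

### 2.1 Known results used below

The *dual Helly number* of $\mathbb C$ is the least $k$ such that every unrealizable set of labeled examples has an unrealizable subset of size at most $k$. The following hold for every class of VC dimension at most $d$, where $d\ge1$.

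**(F1)** *(Sauer's lemma.)* For $m\ge d$, the class realizes at most $(em/d)^d$ patterns on any set of at most $m$ points.

**(F2)** *(Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy, 2024.)* The majority vote of three ERMs, trained on disjoint thirds of $m$ examples, has expected error at most $cd/m$.

**(F3)** *(Bousquet et al., 2020.)* If the dual Helly number is at most $k$, there is a randomized proper learner with the following guarantee. For every $\delta$, its error on $m$ examples is at most $ck^2(d\,\mathrm{Log}\,k+\mathrm{Log}\frac1\delta)/m$ with probability at least $1-\delta$. Integrating, its expected error is at most $ck^2d\,\mathrm{Log}(k)/m$. For classes with at most two concepts, ERM satisfies this bound.

**(F4)** *(Haussler et al., 1994.)* There is a deterministic learner $\mathrm{OI}$, invariant to the order of its input, that makes at most $d$ leave-one-out mistakes on every realizable sequence.

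## 3. Upper bounds

### 3.1 The coefficient of $\ln\frac1\delta$

A *base learner with constant $D\ge d$* is a possibly randomized rule $B(R;T)$ with two properties, for every finite set $T$ of correctly labeled examples:

- its output is correct on $T$;
- if $R$ consists of $m$ i.i.d. examples from any distribution, its expected error under that distribution is at most $D/m$.

Applying (F2) to $\mathbb C[T]$ gives a base learner with $D=cd$. The class $\mathbb C[T]$ also inherits any bound $k$ on the dual Helly number: take a small unrealizable subset of $S\cup T$ and discard its part in $T$. Hence (F3) gives a proper base learner with $D=ck^2d\,\mathrm{Log}\,k$.

For $k\ge2$, let $\mathrm{Vote}(g_1,\dots,g_{k+1})$ be a fixed choice of classifier that predicts $y$ wherever at least $k$ of its arguments do. For $k=2$ this is the majority vote.

If the arguments lie in $\mathbb C$ and the dual Helly number is at most $k$, the vote can be chosen in $\mathbb C$. Indeed, any $k$ of its prescribed labels exclude at most $k$ of the $k+1$ arguments, so they are realizable. This is the projection used by Bousquet et al. (2020).

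Given $n$ examples, put $b=\lceil d/\varepsilon\rceil$ and $N=2kDn/b$.

> **Algorithm $\mathbb A(S)$**
>
> 1. Set $T=\emptyset$.
> 2. For $i=1,\dots,k$: draw a block $R_i$ of $b$ entries of $S$, uniformly with replacement. Set $g_i=B(R_i;T)$. Add to $T$ every example of $S$ that $g_i$ misclassifies.
> 3. If some $g_i$ misclassifies more than $N$ entries of $S$, return to Step 1.
> 4. Set $g_{k+1}=\mathrm{ERM}(S)$ and return $\hat h=\mathrm{Vote}(g_1,\dots,g_{k+1})$.

Training on earlier mistakes is an idea from Schapire's (1990) boosting algorithm and Clarkson's (1995) algorithm for linear programming. Our contribution is the choice of scales and the analysis that yields the exact exponent.

**Theorem 2.** *Let $\mathbb C$ have VC dimension $d$. Run $\mathbb A$ with $k=2$ and the base learner from (F2). If $n\varepsilon\ge d$, then*
$$\Pr(\mathrm{er}(\hat h)>\varepsilon)\le\left(\frac{c\,n\varepsilon}{d}\right)^{9d}e^{-n\varepsilon}.$$
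*Consequently, for all $\varepsilon,\delta\in(0,1)$,*
$$\mathcal M(\varepsilon,\delta)\le\frac1\varepsilon\Big(L+c\,d\,\mathrm{Log}(L/d)\Big).$$

**Theorem 3.** *If in addition the dual Helly number is at most $k$, where $2\le k<\infty$, then*
$$\mathcal M_{\rm prop}(\varepsilon,\delta)\le\frac1\varepsilon\Big(L+c\,kd\,\mathrm{Log}(k+L/d)\Big).$$
*This is attained by a learner that is consistent with its training sample.*

For comparison, the coefficient of $L$ in Bousquet et al. (2020) is of order $k^2$, and of order $k^3$ for their consistent learner.

Both theorems are proved in Appendix A. The idea is to estimate the $j$-th moment of the error, with $j\approx n\varepsilon$. We add $j$ ghost examples and count the ways in which all of them can be misclassified. Sauer's lemma on the whole enlarged sample would give $(n/d)^{O(d)}$ possibilities.

However, the final mistakes lie in $k$ small sets, and each set is determined by the final mistakes in the preceding ones. For $k=2$ this leaves only $(n\varepsilon/d)^{O(d)}$ possibilities. The blocks must be excluded from the symmetrization, but they are short enough to cost only $O(d)$ in the exponent.

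Ghost samples go back to Vapnik and Chervonenkis (1974). Counting the outputs of one particular learner is close in spirit to conditional mutual information (Steinke and Zakynthinou, 2020; Hanneke and Wang, 2026).

### 3.2 The coefficient of $d$

For the opposite regime we use the forward and reverse martingale argument of Aden-Ali et al. (2023b). They aggregate one-inclusion predictors over a constant fraction of the sample. We use a short window and select one predictor by validation.

Fix $\eta\in(0,1]$ and set
$$\theta=\frac\eta{16},\qquad \Lambda=\ln\frac{2}{\theta\delta},\qquad n_0=\Big\lceil\frac{(1+\eta)d}{\varepsilon}\Big\rceil,\qquad q=\Big\lceil\frac{2\Lambda}{\theta^2\varepsilon}\Big\rceil .$$

> **Algorithm $\mathbb A'(Z_1,\dots,Z_{n_0+2q})$**
>
> 1. For $n_0<i\le n_0+q$, set $h_i=\mathrm{OI}(Z_1,\dots,Z_{i-1})$.
> 2. Say that $i$ *passes* if $h_i$ makes at most $(1-2\theta)\varepsilon q$ mistakes on the last $q$ examples.
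> 3. Return $h_i$ for a uniformly random passing index, or any classifier if none passes.

**Theorem 4.** *For every class of VC dimension $d$, all $\varepsilon,\delta\in(0,1)$ and all $\eta\in(0,1]$,*
$$\mathcal M(\varepsilon,\delta)\le\frac1\varepsilon\left((1+\eta)d+\frac{1024}{\eta^2}\ln\frac{32}{\eta\delta}\right)+3 .$$

The proof is in Appendix A.

## 4. Lower bounds

Every class with at least three concepts satisfies the classical bound (Blumer et al., 1989)
$$\mathcal M(\varepsilon,\delta)\ge\frac{1-\varepsilon}{\varepsilon}\ln\frac1{2\delta}.\tag{2}$$
To see this, take two concepts that agree at one point and disagree at another. Give the second point mass slightly above $\varepsilon$, and the first point the rest. For one of the two targets the failure probability is at least half the probability of missing the second point.

Thus the coefficient of $L$ in Theorems 2 and 3 is optimal for every class. The next result shows that the second term of Theorem 2 is also necessary.

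**Theorem 5.** *For every $d\ge1$ there is a class of VC dimension $d$ such that, for every $\delta\in(0,1)$,*
$$\liminf_{\varepsilon\to0}\ \varepsilon\,\mathcal M(\varepsilon,\delta)\ge\gamma_d(\delta).$$

The class consists of unions of root paths in $d$ trees. Li, Long and Srinivasan (2001) used tree classes for their lower bound in expectation. With high branching, a learner cannot guess how a path continues below its last observed node. The masses of the $d$ missed continuations are asymptotically independent exponentials.

For halfspaces we need a different construction, which uses only one dimension per unit of error.

**Theorem 6.** *For halfspaces in $\mathbb R^p$, all $\varepsilon\in(0,1)$ and all $\delta\le1/2$,*
$$\mathcal M(\varepsilon,\delta)\ge\frac{p-10\sqrt p}{\varepsilon}-4p .$$

We place a threshold problem on each coordinate axis. A Ramsey argument makes the positions of the points reveal essentially nothing beyond their order. Alon, Livni, Malliaris and Moran (2019) used Ramsey's theorem in this way for private learning. Both theorems are proved in Appendix B.

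## 5. Stable compression schemes and optimality of SVM

A *compression scheme of size $r$* retains at most $r$ examples of a realizable sample, viewed as a set. From these it reconstructs a classifier that is correct on the whole sample. It is *stable* if deleting an example that was not retained leaves the retained set unchanged. SVM in $\mathbb R^p$ is such a scheme with $r=p+1$ (Vapnik and Chervonenkis, 1974; see Bousquet et al., 2020).

The next bound follows by running the argument of Bousquet et al. with a random subset in place of their fixed blocks. For convex programs, Campi and Garatti (2008) have a slightly stronger bound. We include the short proof in Appendix C.

**Proposition 7.** *A stable compression scheme of size $r\ge1$ satisfies, for $n\varepsilon\ge r$,*
$$\Pr(\mathrm{er}(\hat h)>\varepsilon)\le\left(\frac{en\varepsilon}{r}\right)^re^{-n\varepsilon}.$$
*In particular, $\lceil(r+\sqrt{2rL}+L)/\varepsilon\rceil$ examples suffice.*

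For $r=Cd$ with a large enough constant $C$, and $n\varepsilon\ge r$, this expression is at least the bound of Theorem 2. So every VC class enjoys the guarantee of a stable scheme of linear size.

**Corollary 8.** *Let $\delta\le1/2$ and $\varepsilon\to0$. In (i) and (ii), no relation between the speeds of the limits is required.*

*(i) If $L/d\to\infty$, then $\mathcal M(\varepsilon,\delta)=(1+o(1))L/\varepsilon$, uniformly over all classes of VC dimension $d$.*

*(ii) If $d/L\to\infty$, then $\mathcal M_d(\varepsilon,\delta)=(1+o(1))d/\varepsilon$. Halfspaces in $\mathbb R^{d-1}$ have this sample complexity.*

*(iii) In both regimes, SVM uses at most $1+o(1)$ times the optimal number of examples for halfspaces.*

*(iv) For fixed $d\ge2$ and $L\ge ed$, both the limit inferior and the limit superior of $\varepsilon\mathcal M_d(\varepsilon,\delta)$ equal $L+\Theta(d\ln(L/d))$.*

**Proof.** Part (i) is Theorem 2 together with (2). Part (ii) is Theorem 6 together with Theorem 4, where $\eta\to0$ sufficiently slowly. Part (iii) follows by comparing these with Proposition 7. Part (iv) is Theorem 2 together with Theorem 5 and (1). ∎

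## 6. Remaining gaps and open questions

When $L$ and $d$ are comparable, our upper and lower bounds still differ by a constant factor. Is $\varepsilon\mathcal M_d(\varepsilon,\delta)=(1+o(1))\gamma_d(\delta)$ in this regime too, as $d\to\infty$ and $\varepsilon\to0$? A first step would be to replace the exponent $9d$ in Theorem 2 by $d$.

The learner of Theorem 2 depends on $\varepsilon$, whereas a stable compression scheme does not. We do not know whether one learner satisfies the bound for all $\varepsilon$ at once.

Finally, Theorem 2 provides the statistical guarantee of linear-size compression without providing the compression itself. Nearly quadratic schemes exist for all VC classes (Cai et al., 2026), but the conjecture that size $O(d)$ suffices remains open.

## Appendix A. Proofs of the upper bounds

### Proof of Theorems 2 and 3

We treat the two theorems together.

- For Theorem 2, take $k=2$, $D=cd$ and $a=4$.
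- For Theorem 3, take the proper base learner and the proper vote, with $D=ck^2d\,\mathrm{Log}\,k$ and $a=1$.

Writing $t=n\varepsilon\ge d$, we prove
$$\Pr(\mathrm{er}(\hat h)>\varepsilon)\le\left(\frac{3e^5kDt}{d^2}\right)^{(ak+1)d}e^{-t}.\tag{3}$$
Put $u=t-2kd$. If $u<1$, the right side of (3) exceeds $1$. So assume $u\ge1$.

**Reduction to one trial.** A *trial* is one execution of Steps 1, 2 and 4. It is *accepted* if it passes the test in Step 3.

Given $S$ and the earlier steps, $R_i$ is an i.i.d. sample from the empirical distribution of $S$. The expected number of mistakes of $g_i$ on $S$ is therefore at most $nD/b$. By Markov's inequality and a union bound, a trial is accepted with conditional probability at least $1/2$.

Given $S$, the algorithm's output is distributed as the output $h$ of a trial conditioned on acceptance. Hence
$$\Pr(\mathrm{er}(\hat h)>\varepsilon)\le2\Pr(\text{accepted and }\mathrm{er}(h)>\varepsilon).\tag{4}$$

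In any trial, an example of $S$ misclassified by $g_i$ is classified correctly by all later $g_{i'}$. So at most one of $g_1,\dots,g_{k+1}$ errs on each example of $S$. The vote errs only where at least two of them err. Thus
$$h\text{ is correct on }S,\qquad \mathrm{ER}(h)\subseteq\bigcup_{i=1}^k\mathrm{ER}(g_i).\tag{5}$$

Now condition on the indices drawn for the blocks, the examples at those indices, and the internal randomness of $B$. The other $n'\ge n-kb$ examples are still i.i.d., and
$$n'\varepsilon\ge t-k(d+1)\ge u.$$

Under this conditioning, each $g_i$ with $i\le k$ is a deterministic function of the current set $T$. In particular, $g_1$ is fixed.

For Theorem 2, $h$ is then a fixed pointwise function of four concepts: the three in $g_2$, and $g_3$. For Theorem 3, $h\in\mathbb C$. By (F1), in both cases the possible outputs realize at most $(em/d)^{ad}$ patterns on any set of at most $m$ points, for $m\ge d$.

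**Symmetrization.** Let $j=\lceil u\rceil$, and draw i.i.d. examples $Z_1,\dots,Z_{n'+j}$. For a set $A$ of $j$ indices, run the trial on the conditioned examples together with $(Z_v)_{v\notin A}$. Call $A$ *bad* if this trial is accepted and its output misclassifies $Z_v$ for every $v\in A$. By exchangeability,
$$\mathbb E\big[\mathrm{er}(h)^j\,\mathbf 1\{\text{accepted}\}\big]=\frac{\mathbb E[\text{number of bad sets}]}{\binom{n'+j}{j}}.\tag{6}$$

**Counting bad sets.** Fix $Z_1,\dots,Z_{n'+j}$. For a bad set $A$, let $W_i$ be the set of all indices $v\le n'+j$ such that $g_i$ misclassifies $Z_v$ in the corresponding trial. Three observations apply.

1. By (5), $A$ is exactly the set of indices on which the output errs, and $A\subseteq W_1\cup\dots\cup W_k$.
2. Acceptance gives $|W_i|\le N+j\le m$, where $m=3kDt/d\ge d$.
3. The sets $A\cap W_1,\dots,A\cap W_{i-1}$ determine $g_i$, and hence $W_i$.

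The third observation follows by induction. The classifier $g_1$ is fixed. Once $g_1,\dots,g_{i-1}$ are known, the set $T$ used for $g_i$ consists of their mistakes among the conditioned examples, together with the examples indexed by $(W_1\cup\dots\cup W_{i-1})\setminus A$.

We can therefore specify $A$ by specifying $A\cap W_1,\dots,A\cap W_k$ in turn. At stage $i$, the set $W_i$ is already determined and has at most $m$ elements. The set $A\cap W_i$ is the mistake pattern of a possible output on it. So the number of bad sets is at most $x^{akd}$, where
$$x=\frac{em}{d}=\frac{3ekDt}{d^2}.$$

**From moments to tails.** Apply Markov's inequality to (6), using $\binom{n'+j}j\ge(n')^j/j!$ and $n'\varepsilon\ge u$:
$$\Pr(\text{accepted and }\mathrm{er}(h)>\varepsilon)\le x^{akd}\,\frac{j!}{u^j}\le x^{akd}\cdot4e\sqrt j\,e^{-u}.$$
The last step uses $j!\le e\sqrt j\,(j/e)^j$ and $(j/u)^j\le(1+1/u)^{u+1}\le4$. The bound does not depend on the conditioning, so it holds unconditionally.

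We have $\sqrt j\le\sqrt t\le(et/d)^d\le x^d$ and $8e\cdot e^{2kd}\le e^{4kd}$. Substituting into (4) gives (3).

**Sample complexity.** Write the right side of (3) as $(\beta t)^we^{-t}$, with $w=(ak+1)d$ and $\beta=3e^5kD/d^2$. Put
$$y=2\ln(\beta(L+w))\ge1,\qquad t_0=L+wy.$$
Then $t_0\le(L+w)y$, so $\ln(\beta t_0)\le y/2+\ln y\le y$. The bound is therefore at most $e^{-L}$ at $t_0$, and it decreases for $t\ge t_0$.

So $\lceil t_0/\varepsilon\rceil$ examples suffice. Substituting the two choices of $(k,D,a)$ proves both theorems. The consistency claimed in Theorem 3 is (5). ∎

### Proof of Theorem 4

All sums run over $n_0<i\le n_0+q$. Let $\xi_i$ indicate that $h_i$ misclassifies $Z_i$.

Let $\mathcal G_i$ be generated by the multiset $\{Z_1,\dots,Z_i\}$ and by $Z_{i+1},Z_{i+2},\dots$. Every $\xi_{i'}$ with $i'>i$ is $\mathcal G_i$-measurable, and (F4) gives $\mathbb E[\xi_i\mid\mathcal G_i]\le d/i$. Integrating out the $\xi_i$ in increasing order of $i$ gives
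$$\mathbb E\,(1+\theta)^{\sum\xi_i}\le e^{\theta qd/n_0}.$$

In the forward direction,
$$\mathbb E\big[(1+\theta)^{-\xi_i}\mid Z_1,\dots,Z_{i-1}\big]\le\exp\Big(-\frac{\theta}{1+\theta}\mathrm{er}(h_i)\Big),$$
and therefore
$$\mathbb E\Big[(1+\theta)^{-\sum\xi_i}\exp\Big(\frac\theta{1+\theta}\sum\mathrm{er}(h_i)\Big)\Big]\le1.$$

Apply Markov's inequality to both expectations. Since $d/n_0\le(1-8\theta)\varepsilon$, with probability at least $1-2e^{-\Lambda}$,
$$\frac1q\sum\mathrm{er}(h_i)\le(1+\theta)\Big(\frac d{n_0}+\frac{2\Lambda}{\theta q}\Big)\le(1+\theta)(1-7\theta)\varepsilon\le(1-6\theta)\varepsilon.\tag{7}$$

Condition on the first $n_0+q$ examples and assume (7). Call $i$ *good* if $\mathrm{er}(h_i)\le(1-4\theta)\varepsilon$. By (7), at least $2\theta q$ indices are good.

By Chernoff's bounds, a good index fails with probability at most $e^{-2\theta^2\varepsilon q}\le e^{-\Lambda}$. An index with $\mathrm{er}(h_i)>\varepsilon$ passes with probability at most the same quantity.

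Hence at least $\theta q$ indices pass, except with probability $2e^{-\Lambda}$. The probability that this many pass and the selected index has error above $\varepsilon$ is at most $e^{-\Lambda}/\theta$.

The total failure probability is at most $(4+1/\theta)e^{-\Lambda}\le\delta$. The algorithm uses $n_0+2q$ examples, which gives the stated bound. ∎

## Appendix B. Proofs of the lower bounds

### Proof of Theorem 5

The domain consists of the non-root nodes of $d$ infinite rooted trees with countably infinite branching, and one further point $o$. A concept chooses a finite, possibly empty, path from each root, and is positive exactly on these paths.

One point from each tree can be shattered. Two points from the same tree cannot, and $o$ is always negative. So the VC dimension is $d$.

Fix $0<t<\gamma_d(\delta)$ and let $n=\lfloor t/\varepsilon\rfloor$. We show that $n$ examples do not suffice when $\varepsilon$ is small.

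Choose $\alpha>0$ with $\Pr(\Gamma_d>t+d\alpha)>\delta$, and an integer $H>t/\alpha$. In each tree take a complete $B$-ary subtree of depth $H$, where $B$ will be large. Give each of its non-root nodes mass $\alpha/n$, and put the remaining mass on $o$. Choose the target paths independently and uniformly among the root-to-leaf paths of these subtrees.

As $n\to\infty$, the indicators that the nodes are unseen converge jointly to independent Bernoulli variables with mean $e^{-\alpha}$. They are independent of the target.

Let $F$ consist of the nodes of the target paths that lie strictly below the deepest seen node of their path. If a path has no seen node, all its nodes belong to $F$. In the limit, $|F|$ is distributed as
$$\sum_{i\le d}\min\{\lfloor E_i/\alpha\rfloor,H\},$$
where the $E_i$ are independent standard exponentials. Hence
$$\lim_{n\to\infty}\Pr(\alpha|F|>t)\ge\Pr(\Gamma_d>t+d\alpha)>\delta.\tag{8}$$

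If $\mathrm{er}(\hat h)\le\varepsilon$, then $\hat h$ errs on at most $t/\alpha$ nodes of the subtrees. It is therefore positive on at most $K=dH+t/\alpha$ of them. If moreover $\alpha|F|>t$, one of these positive nodes must lie in $F$. We show that this is unlikely.

Put $\rho=e^{-\alpha}/2$. Let $\mathcal E$ be the event that every internal node of the subtrees, including the roots, has at least $\rho B$ unseen children. By Chernoff's bound and a union bound, the limiting probability of $\mathcal E$ tends to $1$ as $B\to\infty$.

Given the labeled sample, each target path is uniform among the consistent paths. Suppose the deepest seen positive node $v$ of a tree has depth $z<H$, taking $v$ to be the root if there is none. The consistent paths are exactly those that continue from $v$ through unseen nodes.

On $\mathcal E$ there are at least $(\rho B)^{H-z}$ such paths. A given node below $v$ lies on at most $B^{H-z-1}$ of them. So every node has conditional probability at most $\rho^{-H}/B$ of lying in $F$. For every learner, it follows that
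$$\Pr\big(\mathrm{er}(\hat h)\le\varepsilon,\ \alpha|F|>t\big)\le\Pr(\mathcal E^c)+\frac{K\rho^{-H}}B.$$

Choose $B$ large and then $\varepsilon$ small. By (8), the failure probability exceeds $\delta$ on average over the target, and hence for some target. Letting $t\uparrow\gamma_d(\delta)$ completes the proof. ∎

### Proof of Theorem 6

**Lemma 9.** *For every $M$ and $\beta>0$ there is a finitely supported distribution on increasing sequences $x_1<\dots<x_M$ of positive integers with the following property. For any index sets $I,J$ of equal size, the laws of $x_I$ and $x_J$ are within total variation distance $\beta$.*

**Proof.** Consider a zero-sum game. The minimizer picks an increasing $M$-tuple in $\{1,\dots,Q\}$. The maximizer picks, for each pair $I,J$ of equal size, a function $\phi_{I,J}$ from increasing $|I|$-tuples to $[0,1]$. The payoff is
$$\sum_{I,J}\big(\phi_{I,J}(x_I)-\phi_{I,J}(x_J)\big).$$

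Discretize the values of these functions at scale $\beta4^{-M}$. If $Q$ is large in terms of $M$ and $\beta$, Ramsey's theorem gives an $M$-set on which every discretized function is constant. Its payoff is at most $\beta$.

The maximizer's strategies form a compact convex set, and the payoff is linear in them. By the minimax theorem, one mixed strategy keeps the payoff at most $\beta$ against all of them. Its maximal payoff is the sum of the total variation distances in question. ∎

Fix a sample size $n\ge2p$. Below, $\zeta$ denotes a quantity that tends to $0$ as $M\to\infty$ and $\beta\to0$, uniformly over learners.

Independently for each axis $i\le p$, draw a sequence $x^i$ from Lemma 9 and a uniform rank $\tau_i\in\{1,\dots,M\}$. Let $P$ be uniform on the points $x^i_v\mathbf e_i$. The target is the halfspace
$$\Big\{z:\sum_i z_i/x^i_{\tau_i}\ge1\Big\}.$$
It labels $x^i_v\mathbf e_i$ positive exactly when $v\ge\tau_i$.

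Let $S_i$ be the part of the sample on axis $i$, and let $n_i$ be its size. Say that a rank $v$ lies *in the gap* if no sampled rank on that axis lies in the closed interval between $v$ and $\tau_i$. Define:

- $G_i$, the fraction of ranks in the gap;
- $Y_i(h)\le G_i$, the fraction of ranks that lie in the gap and are misclassified by $h$;
- $b_i=\min_h\mathbb E[Y_i(h)\mid S_i]$.

We claim that
$$\mathbb E[b_i\mid n_i]\ge\frac1{n_i+2}-\zeta,\qquad \mathbb E[G_i^2\mid n_i]\le\frac6{(n_i+2)(n_i+3)}+\zeta.\tag{9}$$

For the first inequality, draw an independent test rank $v$. Up to an event of probability $\zeta$, the sampled ranks, $v$ and $\tau_i$ are distinct, with uniformly random relative order. By Lemma 9, at a further cost $\beta$, we may take the sorted positions of the sampled points and the test point to be independent of this order.

The test rank lies in the gap exactly when it is adjacent to $\tau_i$ in the order. This has probability $2/(n_i+2)$. In that case, exchanging $v$ and $\tau_i$ in the order leaves the labeled sample and the test position unchanged, but reverses the test label. Every prediction rule therefore errs on half of this event.

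For the second inequality, draw two test ranks. When all ranks are distinct, both lie in the gap exactly when they and $\tau_i$ are consecutive among the $n_i+3$ ranks. This has probability $6/((n_i+2)(n_i+3))$, which proves (9).

Now fix a learner, and set
$$W=\frac1p\sum_i\Big(Y_i(\hat h)-\mathbb E[Y_i(\hat h)\mid S,\hat h]\Big)+\frac1p\sum_i\Big(b_i-\mathbb E[b_i\mid n_i]\Big).$$

Given $(S,\hat h)$, the hidden variables of different axes are independent, and the law of those on axis $i$ depends only on $S_i$. Given the counts $(n_i)$, the $b_i$ are independent. So the $2p$ bracketed terms are uncorrelated, and each has second moment at most $\mathbb E G_i^2$.

Since $n_i$ is binomial with parameters $n$ and $1/p$, we have $\mathbb E\frac1{(n_i+1)(n_i+2)}\le p^2/n^2$. Therefore
$$\mathbb EW^2\le\frac{12p}{n^2}+\zeta.$$

Also $\mathbb E[Y_i(\hat h)\mid S,\hat h]\ge b_i$. By (9) and Jensen's inequality,
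$$\mathrm{er}(\hat h)\ge\frac1p\sum_iY_i(\hat h)\ge W+\frac p{n+2p}-\zeta.$$

For small $\zeta$, Chebyshev's inequality gives $|W|\le5\sqrt p/n$ with probability greater than $1/2$. Since $n\ge2p$, on this event
$$\mathrm{er}(\hat h)\ge\frac{p-10\sqrt p}{n+2p}-\zeta.$$

Take $n=\max\{\mathcal M(\varepsilon,\delta),2p\}$ and let $\zeta\to0$. This forces $n+2p\ge(p-10\sqrt p)/\varepsilon$, and the theorem follows. ∎

## Appendix C. Proof of Proposition 7

Put $s=r/(n\varepsilon)\le1$. Form a random index set $I$ by including each index independently with probability $s$. Let $h_I$ be the output of the scheme on the corresponding subsample.

Let $\mathcal F$ be the event that $\mathrm{er}(h_I)>\varepsilon$ and $h_I$ is correct on all examples outside $I$. Given $I$, those examples are independent of $h_I$. Hence
$$\Pr(\mathcal F)\le\mathbb E(1-\varepsilon)^{n-|I|}=(1-(1-s)\varepsilon)^n\le e^{r-n\varepsilon}.$$

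Given the sample, the subsample contains all retained examples with probability at least $s^r$. In that case stability gives $h_I=\hat h$, which is correct on the whole sample. So
$$\Pr(\mathcal F)\ge s^r\Pr(\mathrm{er}(\hat h)>\varepsilon),$$
and the tail bound follows.

For the sample complexity, put $y=\sqrt{2L/r}$ and $t=r(1+y+y^2/2)$. Since $\ln(t/r)\le y$,
$$t-r-r\ln(t/r)\ge\frac{ry^2}2=L.$$
The tail bound decreases in $n\varepsilon$ for $n\varepsilon\ge r$, so $n\ge t/\varepsilon$ suffices. ∎
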